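# Linear Contextual Bandits Can Learn the Exact Maximin Value Under Context Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the context attack of Ding, Hsieh and Sharpnack (2022), an attacker falsifies the features of $K$ arms and pays for the displacement, summed over arms and rounds. Known regret bounds grow at least linearly in the budget $C$. They are vacuous once $C\ge T$, although the attacker can spend up to $2KT$. This attack also hurts a player who already knows the model parameter. We ask how much reward can be secured on a given instance, and how much of the loss comes from having to learn. We compute the exact value that an informed player can secure. We then give an algorithm that knows neither the parameter nor the budget and earns this value up to an additive $\tilde O(d\sqrt T)$, on every instance and for every budget. When contexts are i.i.d., its regret is sublinear for all $C=o(KT)$, and this threshold is optimal.

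## 1 INTRODUCTION

In a linear contextual bandit, a player sees $K$ feature vectors in $\mathbb R^d$ in each of $T$ rounds. It pulls one arm and receives a noisy reward whose mean is linear in that arm's features. In recommendation and advertising, the features are often supplied by outside parties, and falsifying them can mislead standard algorithms (Garcelon et al., 2020).

Ding et al. (2022) proposed a defense against such attacks. In their model the attacker pays $\sum_a\|\tilde x_{t,a}-x_{t,a}\|$ to display $\tilde x_{t,a}$ in place of $x_{t,a}$. Their algorithm, RobustBandit, searches over candidate budgets up to $2KT$. Its guarantee, however, is vacuous long before $C$ reaches $T$. Later algorithms for corrupted rewards have additive terms such as $dC$ (He et al., 2022), which also say nothing when $C\ge T$.

Two features separate this model from reward corruption. First, the attacker must pay for every arm that the player *might* pull, so randomizing over several good arms dilutes the attack. Second, knowing the parameter $\theta$ does not neutralize the attack. This suggests a question.

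> *How much reward can a player who knows $\theta$ and $C$ secure on a given instance, and how much less must a learner accept?*

Let $\mathrm{Top}_m$ denote the average of the $m$ largest entries of a vector. Let $s_t(a)=\tilde x_{t,a}^\top\theta$ be the displayed scores. Our contributions are as follows.

1. The informed player's value is exactly
$$V(C)=\max\Big\{0,\ \max_{m\in[K]}\Big(\sum_{t}\mathrm{Top}_m(s_t)-\frac{\|\theta\|C}{m}\Big)\Big\}.$$
2. Our algorithm, SpreadBandit, earns $V(C)-\tilde O(d\sqrt T)$ without knowing $\theta$, $C$ or the best $m$. The cost of learning does not grow with $C$, and the attack term is not multiplied by any factor.
3. Its regret is at most $\tilde O(d\sqrt{T/\epsilon})+\min_m\{\Delta(m)+(1+\epsilon)\|\theta\|C/m\}$ for a chosen $\epsilon\in(0,1]$. Here $\Delta(m)$ is the cumulative gap between the best arm and the average of the best $m$ arms. The second term is optimal up to a constant for every profile of true rewards.
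4. For i.i.d. contexts, sublinear regret is possible exactly when $C=o(KT)$. RobustBandit can be defeated with a budget of $O(T\log KT)$.

The results are statistical: the running time is exponential in $d$.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $u^+=\max(u,0)$ entrywise. For a vector $p$, $p(S)=\sum_{a\in S}p(a)$. The notation $\tilde O$ hides logarithms of $d,T,K$ and $1/\delta$.

## 2 RELATED WORK

The study of corrupted stochastic bandits began with Lykouris et al. (2018). For linear contextual bandits, He et al. (2022) obtain regret $\tilde O(d\sqrt T+dC)$ with a known budget. The reduction of Wei et al. (2022) removes this knowledge when the corruption is chosen before the action. For a fixed arm set, Liu et al. (2024) obtain a term $\sqrt d\,C_\infty$, where $C_\infty$ sums the largest corruption of each round. Di and Gu (2026) treat adversarial rewards corrupted after the action.

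A context attack acts as a reward corruption with $C_\infty\le C$, which gives Table 1. The two budgets coincide when one arm is attacked per round. We do not claim to improve bounds stated in terms of $C_\infty$.

| Algorithm | Changing contexts | Unknown $C$ | Attack term (up to logarithms) |
|---|---|---|---|
| RobustBandit (Ding et al., 2022) | yes | yes | $\sqrt d\,CT^{3/4}+d^{3/2}CT^{1/4}$ |
| He et al. (2022) with Wei et al. (2022) | yes | yes | $dC$ |
| Liu et al. (2024) with Wei et al. (2022) | no | yes | $\sqrt d\,C$ |
| **SpreadBandit (this work)** | yes | yes | $\min_m\{\Delta(m)+C/m\}$ |

*Table 1: Regret caused by a context attack of budget $C$.*

The closest guarantee that we can extract from earlier work runs the algorithm of He et al. (2022) on $m$-subsets of arms. It earns $\sum_t\mathrm{Top}_m(s_t)-\tilde O(d\sqrt T+dC/m)$ for one prescribed $m$. We remove the factor in front of $C/m$ and handle all $m$ at once.

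The average $\mathrm{Top}_m$ is the smoothed benchmark of Zhu and Mineiro (2022); see also Krishnamurthy et al. (2020). There it is a relaxation that makes large action sets tractable, and adapting to $m$ has a polynomial price. Here it is forced by the attack, and adaptation costs only logarithmic factors. Yang and Ren (2021) study worst-case reward when each context has an error of known radius. Kleine Buening et al. (2024) study self-interested arms that misreport their features.

We borrow several tools. The expert structure is that of EXP4 (Auer et al., 2002), with a variance bonus as in Beygelzimer et al. (2011). The polynomial update follows Cesa-Bianchi et al. (2007) and Catoni (2012). The least-squares estimator is that of Dani et al. (2007), and the removal of high-leverage points follows Dunagan and Vempala (2004). Di and Gu (2026) also normalize an estimator so that it averages to the player's own reward. Theorem 1 is an elementary case of a duality familiar from robust optimization (Mohajerin Esfahani and Kuhn, 2018).

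## 3 PROBLEM SETTING

Let $T\ge2$, let $K$ be finite, and fix $\theta$ with $0<\|\theta\|\le1$. True and displayed contexts lie in
$$\mathcal X=\{x\in\mathbb R^d:\|x\|\le1,\ x^\top\theta\ge0\}.$$

**Attack context.** In round $t$, true contexts $x_{t,a}$ and displayed contexts $\tilde x_{t,a}$ are chosen for all $a\in[K]$. The player sees only the displayed ones and draws an arm $a_t$. It observes $Y_t\in[0,1]$ with conditional mean $r_t(a_t)$, where $r_t(a)=x_{t,a}^\top\theta$.

Both sets of contexts may depend on $\theta$, the algorithm and the entire past. They are fixed before the draw of $a_t$, and the attacker cannot foresee this draw or the reward noise. The attack satisfies
$$\sum_{t,a}\|\tilde x_{t,a}-x_{t,a}\|\le C .$$
We split its effect into inflation and deflation of scores:
$$C^+=\sum_t\|(s_t-r_t)^+\|_1,\qquad C^-=\sum_t\|(r_t-s_t)^+\|_1 .$$
By Cauchy–Schwarz, $C^++C^-\le\|\theta\|C$.

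The player's total reward is $\sum_t r_t(a_t)$. Its regret and the cumulative top-$m$ gap are
$$R(T)=\sum_t\big(\max_a r_t(a)-r_t(a_t)\big),\qquad \Delta(m)=\sum_t\big(\max_a r_t(a)-\mathrm{Top}_m(r_t)\big).$$
Evaluating $u$ on the $m$ largest coordinates of $v$ gives, for any two vectors,
$$\mathrm{Top}_m(u)\ge \mathrm{Top}_m(v)-\|(v-u)^+\|_1/m. \tag{1}$$

## 4 CONTEXT ATTACKS UNDER KNOWN PARAMETER AND BUDGET

A player who knows $\theta$ can pull uniformly among the $m$ arms with the highest displayed scores. Its expected reward is then at least $\sum_t\mathrm{Top}_m(s_t)-\|\theta\|C/m$. With the best $m$, this cannot be improved.

**Theorem 1.** *Fix $\theta$, $C$ and any sequence of displayed contexts. Among all true contexts in $\mathcal X$ consistent with an attack of budget $C$,*
$$\min\ \sum_t\max_a x_{t,a}^\top\theta=V(C).$$

In the minimizing environment, no player collects more than $V(C)$. So $V(C)$ is the largest reward guarantee that can be stated in terms of $\theta$, $C$ and the displayed contexts.

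The next result starts from the true rewards instead.

**Theorem 2.** *Fix $\theta$, any vectors $\bar r_1,\dots,\bar r_T\in[0,\|\theta\|]^K$, and a budget with $\|\theta\|C\le K\Delta(K)$, where $\Delta$ is computed from the $\bar r_t$. There is an oblivious random environment in which each $r_t$ is a permutation of $\bar r_t$ and every player has*
$$\mathbb E R(T)\ge\frac14\min_{m\in[K]}\Big\{\Delta(m)+\frac{\|\theta\|C}{m}\Big\}-1 .$$
*This holds even if the player knows $\theta$, $C$ and all the $\bar r_t$.*

At $\|\theta\|C=K\Delta(K)$, the attack in the proof already forces the regret of uniform play. Larger budgets therefore add nothing.

## 5 PROPOSED ALGORITHM - SpreadBandit

### 5.1 Context attacks under unknown parameter and budget

We use one expert for each pair of a candidate parameter and a value of $m$. The difficulty is to estimate the reward of an expert who plays a distribution $\pi$.

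A linear estimator has mean $w^\top r_t$ for some weight vector $w$, and the attacker shifts this mean at the rate $\|w\|_\infty$ per unit of score. Importance weighting has $w=\pi$, which gives the correct rate $1/m$, but its variance can be $K/m$. Least squares has variance about $d$, but it can put a large weight on one arm.

We need $\|w\|_\infty\le1/m$ and low variance together. The weights must also average to the sampling distribution. Otherwise the attacker could promote experts with small $m$ at the expense of the best expert. Algorithm 1 meets these three requirements. Set
$$D=d+1,\qquad J=\lceil\log_2T\rceil,\qquad \lambda=\frac1{8D^2T^6},\qquad \Lambda=2D\log(1+2/\lambda).$$

> **Algorithm 1: Weights$(p,\tau)$**
>
> **Input:** displayed contexts $\tilde x_a$, a vector $p\ge0$ with $\|p\|_1\le1$, and a cap $\tau\in(0,1]$.
>
> 1. Let $z_a=(1,\tilde x_a)$, $\Sigma(S)=\lambda I+\sum_{a\in S}p(a)z_az_a^\top$ and $U_0=\{a:p(a)>0\}$.
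> 2. For $j=0,\dots,J-1$, with $\rho_j=2^j\Lambda$:
>    - Set $H_j=\{a\in U_j:p(a)>\tau/\rho_j\}$, $S=U_j\setminus H_j$ and $U_{j+1}=\emptyset$.
>    - While some $a\in S$ has $z_a^\top\Sigma(S)^{-1}z_a>\rho_j$, move one such $a$ from $S$ to $U_{j+1}$.
>    - Set $S_j=S$ and $\Sigma_j=\Sigma(S_j)$.
> 3. Return the $K\times K$ matrix $W$ with $W_{aa}=1$ for $a\in\bigcup_jH_j$, with $W_{ba}=p(a)z_b^\top\Sigma_j^{-1}z_a$ for $a,b\in S_j$, and with all other entries zero.

**Lemma 1.** *Let $W$ be the output of Algorithm 1. Let $\pi$ be a probability vector, $w=W^\top\pi$ and $s(a)=\tilde x_a^\top\theta$.*

- *(a) For every $a$, either $w(a)=\pi(a)$ or $|w(a)|\le\tau$. If $p(a)=0$, then $w(a)=0$.*
- *(b) $w^\top(\mathbf 1-s)\le\pi^\top(\mathbf 1-s)+2/T$.*
- *(c) $p^\top W\ell\ge p^\top\ell-2/T$ for all $\ell\in[0,1]^K$.*
- *(d) Suppose $p=\sum_iq_i\pi_i$, where $q_i\ge0$ and the $\pi_i$ are probability vectors with entries at most $h$. Then*
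$$\sum_iq_i\sum_{a:p(a)>0}\frac{(W^\top\pi_i)(a)^2}{p(a)}\le J\Big(D+\frac{\Lambda h}{\tau}\Big).$$

The variance in (d) depends only on the ratio $h/\tau$. An expert who spreads over $m$ arms needs a cap of order $1/m$, but also has $h=1/m$. Every scale of $m$ therefore has the same learning cost.

The main algorithm takes a largest spread $M\in[K]$, an accuracy $\epsilon\in(0,1]$ and a confidence level $\delta\in(0,1)$. Let $\mathcal N$ be a $1/T$-net of the unit ball with $|\mathcal N|\le(3T)^d$.

The experts are the pairs $i=(\phi,m)\in\mathcal N\times[M]$, and $N$ is their number. Expert $(\phi,m)$ belongs to group $g=\lceil\log_2m\rceil$, so there are $G=\lceil\log_2M\rceil+1$ groups. Set
$$\bar v=\frac{3GJ\Lambda}{\epsilon},\qquad \Gamma=d\log(3T)+2\log\frac{3M}{\delta},\qquad \eta=\sqrt{\frac{\Gamma}{\bar vT}} .$$

> **Algorithm 2: SpreadBandit**
>
> Initialize $u_1(i)=1/N$. For $t=1,\dots,T$:
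>
> 1. For $i=(\phi,m)$, let $\pi_{t,i}$ be uniform on $m$ arms with the largest $\tilde x_{t,a}^\top\phi$.
> 2. Let $\Phi_t=\sum_iu_t(i)$ and $q_t=u_t/\Phi_t$. Let $p_t^g=\sum_{i\in\text{group }g}q_t(i)\pi_{t,i}$ and $P_t=\sum_gp_t^g$.
> 3. Compute $W_t^g=\mathrm{Weights}(p_t^g,\epsilon2^{-g})$. For $i$ in group $g$, set $w_{t,i}=(W^g_t)^\top\pi_{t,i}$.
> 4. Draw $a_t\sim P_t$, observe $Y_t$, and set
> $$\hat\ell_t(i)=\frac{w_{t,i}(a_t)(1-Y_t)}{P_t(a_t)},\qquad v_t(i)=\sum_{a:P_t(a)>0}\frac{w_{t,i}(a)^2}{P_t(a)} .$$
> 5. Update $u_{t+1}(i)=u_t(i)F_t(i)$, where
> $$F_t(i)=1-\eta\hat\ell_t(i)+\tfrac{\eta^2}{2}\big(\hat\ell_t(i)^2+v_t(i)\big).$$

Since $1-y+y^2/2\ge1/2$ for all real $y$, the weights $u_t(i)$ stay positive.

### 5.2 Regret analysis

Write $\ell_t=\mathbf 1-r_t$. We bound the final potential $\Phi_{T+1}$ from both sides. The upper bound does not involve the attack.

**Lemma 2.** *With probability at least $1-\delta/3$,*
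$$\log\Phi_{T+1}\le-\eta\sum_tP_t^\top\ell_t+\eta^2\bar vT+2\eta G+\log\frac3\delta .$$

**Lemma 3.** *With probability at least $1-\delta/3$, for all $m\in[M]$,*
$$\log\Phi_{T+1}\ge-\eta\Big[\sum_t\big(1-\mathrm{Top}_m(s_t)\big)+\frac{C^++\epsilon C^-}{m}+4\Big]-\log\frac{3MN}{\delta}.$$

**Theorem 3.** *Let $\mathcal E=3\sqrt{\bar vT\Gamma}=\tilde O(d\sqrt{T/\epsilon})$. Against any adaptive context attack, with probability at least $1-\delta$, SpreadBandit satisfies*
$$\sum_tr_t(a_t)\ge\sum_t\mathrm{Top}_m(s_t)-\frac{C^++\epsilon C^-}{m}-\mathcal E\qquad\text{for all }m\in[M]. \tag{2}$$
*For $M=K$, on the same event,*
$$\sum_tr_t(a_t)\ge V(C)-\mathcal E, \tag{3}$$
$$R(T)\le\min_{m\in[K]}\Big\{\Delta(m)+\frac{(1+\epsilon)\|\theta\|C}{m}\Big\}+\mathcal E. \tag{4}$$

*Proof.* We have $\log(3MN/\delta)+\log(3/\delta)\le\Gamma$. Lemmas 2 and 3 therefore give
$$\sum_tP_t^\top r_t\ge\sum_t\mathrm{Top}_m(s_t)-\frac{C^++\epsilon C^-}{m}-\eta\bar vT-\frac\Gamma\eta-2G-4 ,$$
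and $\eta\bar vT+\Gamma/\eta=2\sqrt{\bar vT\Gamma}$. By the Azuma–Hoeffding inequality, $\sum_tr_t(a_t)\ge\sum_tP_t^\top r_t-\sqrt{T\Gamma}$ with probability at least $1-\delta/3$. Since $\Gamma\ge G\ge1$ and $\bar v\ge49G$,
$$2G+4+\sqrt{T\Gamma}\le7\sqrt{GT\Gamma}\le\sqrt{\bar vT\Gamma}.$$
This proves (2).

Inequality (3) follows because $C^++\epsilon C^-\le\|\theta\|C$ and rewards are nonnegative. For (4), inequality (1) gives $\sum_t\mathrm{Top}_m(s_t)\ge\sum_t\mathrm{Top}_m(r_t)-C^-/m$, and $C^++(1+\epsilon)C^-\le(1+\epsilon)\|\theta\|C$. ∎

**Remark 1.** Inequality (3) already holds with $\epsilon=1$. Together with Theorem 1, it shows that knowing $\theta$ and $C$ improves the guaranteed reward by at most $\tilde O(d\sqrt T)$, however large the attack. Reward attacks behave differently: an informed player loses nothing, while a learner can lose $\Omega(dC)$ (Bogunovic et al., 2021).

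**Remark 2.** The term $\mathcal E$ depends on $K$ only through $\log M$. Since $\mathrm{Top}_m$ is nonincreasing in $m$, choosing $M<K$ costs at most $C/M$ in (3). For budgets $C\le T^k$ with a fixed integer $k$, the choice $M=\min\{K,T^k\}$ thus removes all dependence on $K$. At $C=0$, inequality (3) is an ordinary regret bound, so the order $d\sqrt T$ cannot be improved for large arm sets (Dani et al., 2008).

## 6 EXAMPLES

We evaluate the bounds analytically, taking $M=K$, $\epsilon=1$ and $\delta=1/T$.

### 6.1 Evenly spaced rewards

Let $\|\theta\|=1$, and let each $r_t$ be a permutation of $(1/K,2/K,\dots,1)$. Then $\Delta(m)=T(m-1)/(2K)$. For $0<C\le T(K-1)/2$,
$$\min_m\{\Delta(m)+C/m\}=\Theta\big(\min\{C,\sqrt{CT/K}\}\big).$$
The upper bound uses $m=1$ or $m=\lceil\sqrt{CK/T}\rceil$. The lower bound uses $\Delta(m)\ge Tm/(4K)$ for $m\ge2$.

By Theorems 2 and 3, this is the optimal attack term. For instance, with $K=T$ arms and budget $C=T$, the regret is still $\tilde O(d\sqrt T)$.

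### 6.2 Random contexts

**Corollary 1.** *Let the true contexts be i.i.d. from a fixed distribution on $\mathcal X$. Let $r=x^\top\theta$ have essential supremum $r^*$, and let $C=\gamma KT$ with $0<\gamma\le1$.*

- *(a) If $T\to\infty$, $\gamma\to0$ and $K$ is at most polynomial in $T$, then SpreadBandit has $\mathbb ER(T)=o(T)$.*
- *(b) If $K\ge2$ and $r$ is not constant, an attacker can force $\mathbb ER(T)\ge c\lfloor\gamma T\rfloor$ on every player. Here $c>0$ depends only on the law of $r$.*
- *(c) Suppose $\mathbb P(r\ge r^*-u)\ge\min\{1,(u/b)^\kappa\}$ for all $u\ge0$, with $b>0$ and $\kappa\ge1$. Then SpreadBandit has*
$$\mathbb ER(T)\le(2b+2)\min\big\{C,\ T\gamma^{1/(1+\kappa)}\big\}+\mathcal E+1 .$$

RobustBandit breaks down much earlier. It pulls the maximizer of one of $n=O(\log KT)$ indices, each of which is a function of the past and of an arm's displayed vector. Suppose there are no ties. The attacker permutes the displayed vectors so that every maximizer sits on one of the $n$ worst arms. This moves at most $2n$ vectors. A budget of $4nT$ therefore makes RobustBandit pull one of the $n$ worst arms in every round.

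## 7 CONCLUSION and FUTURE WORK

When a context attack is charged arm by arm, the best reward guarantee has a closed form. It is attained by spreading play over the best displayed arms. A learner reaches this guarantee at the usual $\tilde O(d\sqrt T)$ cost, for every budget.

**Future Work:** We do not know whether a polynomial-time algorithm can attain (3). Our reward guarantee is exact up to $\mathcal E$, but the attack terms in Theorem 2 and (4) differ by a factor $4(1+\epsilon)$. Closing this gap is open.

## 8 SUPPLEMENTARY MATERIAL

Throughout, $B=\|\theta\|C$, and $v_{(1)}\ge\dots\ge v_{(K)}$ are the sorted entries of a vector $v$.

### 8.1 Proof of Theorem 1

Consistent true contexts satisfy $\sum_t\|s_t-r_t\|_1\le B$. By (1), for every $m$,
$$\sum_t\max_ar_t(a)\ge\sum_t\mathrm{Top}_m(r_t)\ge\sum_t\mathrm{Top}_m(s_t)-B/m .$$
The left side is also nonnegative, so the minimum is at least $V(C)$.

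For the converse, note that a score $s=\tilde x^\top\theta$ can be lowered to any $y\in[0,s]$ by taking $x=\tilde x-(s-y)\theta/\|\theta\|^2$. This costs $(s-y)/\|\theta\|$. It only shrinks the component along $\theta$, so $x\in\mathcal X$.

Put $s_{t,(K+1)}=0$, and for $m\in[K+1]$ let
$$B_m=\sum_t\sum_{k\le m}\big(s_{t,(k)}-s_{t,(m)}\big).$$
Then $0=B_1\le\dots\le B_{K+1}$. If $B\ge B_{K+1}$, all scores can be lowered to zero, and the minimum is $0\le V(C)$.

Otherwise choose $m\le K$ with $B_m\le B<B_{m+1}$. By continuity there are levels $y_t\in[s_{t,(m+1)},s_{t,(m)}]$ with
$$\sum_t\sum_{k\le m}\big(s_{t,(k)}-y_t\big)=B.$$
Lower the top $m$ scores of round $t$ to $y_t$. The total cost is $C$, and the best true score in round $t$ is $y_t$. Finally, $\sum_ty_t=\sum_t\mathrm{Top}_m(s_t)-B/m\le V(C)$. ∎

### 8.2 Proof of Theorem 2

The claim is trivial for $B=0$, so let $B>0$. In each round, assign the entries of $\bar r_t$ to the arms by an independent uniform permutation. Set $x_{t,a}=r_t(a)\theta/\|\theta\|^2$.

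Let $m$ be the smallest integer with $m\Delta(m)\ge B$. It exists by assumption, and $m\ge2$ because $\Delta(1)=0$. Write $g_t=\bar r_{t,(1)}-\mathrm{Top}_m(\bar r_t)\le1$.

To attack round $t$, display the best arm's vector on all the $m$ arms that received the top $m$ ranks. This costs $mg_t/\|\theta\|$. Given everything the player has seen and the identity of these $m$ arms, their true scores are exchangeable. Each thus has conditional mean $\mathrm{Top}_m(\bar r_t)$, and no other arm has a larger one. The expected regret of the round is at least $g_t$.

Attack the longest initial segment of rounds for which $m\sum_t g_t\le B$. Over all rounds $m\sum_tg_t=m\Delta(m)\ge B$, and each $g_t\le1$. So the attacked rounds satisfy $\sum_tg_t\ge B/m-1$, and $\mathbb ER(T)\ge B/m-1$. By minimality of $m$,
$$\Delta(m-1)+\frac B{m-1}<\frac{2B}{m-1}\le\frac{4B}m .$$
The theorem follows. ∎

### 8.3 Proof of Lemma 1

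The sets $H_0,S_0,\dots,H_{J-1},S_{J-1},U_J$ partition $U_0$. We first establish two facts.

**The remaining mass is at most $2^{-j}$.** Removing $a$ from $S$ in stage $j$ multiplies $\det\Sigma(S)$ by
$$1-p(a)z_a^\top\Sigma(S)^{-1}z_a\le e^{-p(a)\rho_j}.$$
Since $\|z_a\|^2\le2$, we always have $\lambda I\preceq\Sigma(S)\preceq(\lambda+2)I$. Hence $\rho_j\,p(U_{j+1})\le D\log(1+2/\lambda)=\Lambda/2$. Together with $p(U_0)\le1$, this gives
$$p(U_j)\le2^{-j},\qquad p(U_J)\le\frac1T,\qquad |H_j|\le\frac{p(U_j)\rho_j}{\tau}\le\frac\Lambda\tau. \tag{5}$$

**The rows reproduce the features.** For $b\in S_j$,
$$\sum_aW_{ba}z_a=(\Sigma_j-\lambda I)\Sigma_j^{-1}z_b=z_b-\lambda\Sigma_j^{-1}z_b .$$
The stopping rule gives $z_b^\top\Sigma_j^{-1}z_b\le\rho_j\le T\Lambda$. Using $\log(1+u)\le\sqrt u$, we have $\lambda\Lambda\le2D\sqrt{2\lambda}=T^{-3}$. Therefore
$$\|\lambda\Sigma_j^{-1}z_b\|^2\le\lambda\, z_b^\top\Sigma_j^{-1}z_b\le T^{-2}.$$
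Rows in $H_j$ reproduce $z_b$ exactly. Thus
$$\Big\|\sum_aW_{ba}z_a-z_b\Big\|\le\frac1T\qquad\text{for all }b\in U_0\setminus U_J. \tag{6}$$
All other rows of $W$ are zero.

**(a)** If $a\in H_j$, then $w(a)=\pi(a)$. If $a\in S_j$, Cauchy–Schwarz gives $|W_{ba}|\le p(a)\rho_j\le\tau$ for every $b$, so $|w(a)|\le\tau$. All other columns of $W$ are zero.

**(b)** We have $1-s(a)=z_a^\top(1,-\theta)$ and $\|(1,-\theta)\|\le2$. By (6), a row $b\in U_0\setminus U_J$ satisfies
$$\sum_aW_{ba}(1-s(a))\le1-s(b)+2/T.$$
A zero row satisfies this too, because $s(b)\le1$. Average over $b\sim\pi$.

**(c)** By construction, $p(b)W_{ba}=p(a)W_{ab}$ for all $a,b$. For $a\in U_0\setminus U_J$, the first coordinate of (6) then gives
$$(p^\top W)(a)=p(a)\sum_bW_{ab}\ge(1-1/T)\,p(a).$$
The other entries of $p^\top W$ vanish. By (5), $p^\top W\ell\ge p^\top\ell-1/T-p(U_J)\ge p^\top\ell-2/T$.

**(d)** An arm $a\in H_j$ contributes $\sum_iq_i\pi_i(a)^2/p(a)\le h$. By (5), there are at most $J\Lambda/\tau$ such arms in total.

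For $a\in S_j$, Jensen's inequality gives $(W^\top\pi_i)(a)^2\le\sum_b\pi_i(b)W_{ba}^2$. The block $S_j$ therefore contributes at most
$$\sum_{a,b\in S_j}p(a)p(b)\big(z_b^\top\Sigma_j^{-1}z_a\big)^2=\mathrm{tr}\big[(I-\lambda\Sigma_j^{-1})^2\big]\le D .$$
Summing over the $J$ blocks completes the proof. ∎

### 8.4 Proof of Lemma 2

Let $\mathbb E_t$ condition on the past and on the true and displayed contexts of round $t$. By Lemma 1(a), $w_{t,i}$ vanishes wherever $P_t$ does. Since $Y_t\in[0,1]$,
$$\mathbb E_t\hat\ell_t(i)=w_{t,i}^\top\ell_t,\qquad \mathbb E_t\hat\ell_t(i)^2\le v_t(i). \tag{7}$$

Applying Lemma 1(c) to each group gives
$$\sum_iq_t(i)\,w_{t,i}^\top\ell_t=\sum_g(p_t^g)^\top W_t^g\ell_t\ge P_t^\top\ell_t-2G/T .$$

In group $g$, the entries of $\pi_{t,i}$ are at most $h=2^{1-g}$, and the cap is $\tau=\epsilon2^{-g}$. Since $P_t\ge p_t^g$ and $D\le\Lambda$, Lemma 1(d) gives
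$$\sum_iq_t(i)v_t(i)\le GJ(D+2\Lambda/\epsilon)\le\bar v .$$

Let $\alpha_t=\eta P_t^\top\ell_t-2\eta G/T-\eta^2\bar v$. The last three displays imply
$$\mathbb E_t[\Phi_{t+1}/\Phi_t]=\sum_iq_t(i)\,\mathbb E_tF_t(i)\le1-\alpha_t\le e^{-\alpha_t}.$$
Since $\Phi_1=1$, we get $\mathbb E[\Phi_{T+1}\exp(\sum_t\alpha_t)]\le1$. Markov's inequality proves the lemma. ∎

### 8.5 Proof of Lemma 3

Fix $\phi\in\mathcal N$ with $\|\phi-\theta\|\le1/T$. Fix $m\in[M]$ and let $i=(\phi,m)$.

**The mean of the estimate.** The scores under $\phi$ and $\theta$ differ by at most $1/T$, so $\pi_{t,i}^\top s_t\ge\mathrm{Top}_m(s_t)-2/T$. The cap of this expert's group is at most $\epsilon/m$. By Lemma 1(a), every entry of $w_{t,i}$ lies in $[-\epsilon/m,\,1/m]$.

Write $\ell_t=(\mathbf 1-s_t)+(s_t-r_t)$ and apply Lemma 1(b) to the first part. This gives $w_{t,i}^\top\ell_t\le L_t$, where
$$L_t=1-\mathrm{Top}_m(s_t)+\frac{\|(s_t-r_t)^+\|_1+\epsilon\|(r_t-s_t)^+\|_1}{m}+\frac4T\ \ge0 .$$

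**The update.** Put $y=\eta\hat\ell_t(i)$, $\sigma=\eta^2v_t(i)/2$ and $A=1+\sigma$. Then $F_t(i)=A-y+y^2/2>0$, and
$$\big(A-y+y^2/2\big)\big(A+y+y^2/2\big)=A^2+\sigma y^2+y^4/4\ge A^2 .$$
Using (7) and $L_t\ge0$,
$$\mathbb E_t\frac1{F_t(i)}\le\frac{\mathbb E_t[A+y+y^2/2]}{A^2}\le\frac{1+2\sigma+\eta L_t}{(1+\sigma)^2}\le1+\eta L_t\le e^{\eta L_t}.$$

Hence $\mathbb E\prod_t\big(e^{-\eta L_t}/F_t(i)\big)\le1$. By Markov's inequality, with probability at least $1-\delta/(3M)$,
$$\sum_t\log F_t(i)\ge-\eta\sum_tL_t-\log(3M/\delta).$$
Finally, $\Phi_{T+1}\ge N^{-1}\prod_tF_t(i)$. A union bound over $m$ proves the lemma. ∎

### 8.6 Proof of Corollary 1

Since $\delta=1/T$ and $R(T)\le T$, inequality (4) gives, for every fixed $m$,
$$\mathbb ER(T)\le\mathbb E\Delta(m)+2C/m+\mathcal E+1 .$$
Let $Q$ be the quantile function of $r^*-r$. Let $\xi_m$ be the $m$-th smallest of $K$ independent uniform variables, so that $\mathbb E\xi_m=m/(K+1)$. The gap $\max_ar_t(a)-\mathrm{Top}_m(r_t)$ is at most $r^*-r_{t,(m)}$, which has the law of $Q(\xi_m)$. Thus $\mathbb E\Delta(m)\le T\,\mathbb EQ(\xi_m)$. Also $\Delta(1)=0$.

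**(a)** Take $m=\lceil\sqrt\gamma K\rceil$, so that $C/m\le\sqrt\gamma\,T$. Either $m=1$, or $\mathbb E\xi_m\le2\sqrt\gamma\to0$. The function $Q$ is bounded and tends to $0$ at $0$, so $\mathbb E\Delta(m)=o(T)$ in both cases. Finally, $\mathcal E=o(T)$.

**(b)** Display the zero vector on every arm for $\lfloor\gamma T\rfloor$ rounds, at a cost of at most $K$ per round. In these rounds the pulled arm is independent of the true contexts. Each round then has expected regret at least $c=\mathbb E\max(r,r')-\mathbb Er>0$, where $r'$ is an independent copy of $r$.

**(c)** The assumption gives $Q(v)\le bv^{1/\kappa}$. By Jensen's inequality, $\mathbb E\Delta(m)\le bT(m/K)^{1/\kappa}$. Let $m^*=K\gamma^{\kappa/(1+\kappa)}$, so that $C=m^*T\gamma^{1/(1+\kappa)}$.

If $m^*<1$, the minimum in the claim equals $C$, and we take $m=1$. Otherwise the minimum equals $T\gamma^{1/(1+\kappa)}$, and we take $m=\lceil m^*\rceil\le\min\{2m^*,K\}$. Then $\mathbb E\Delta(m)\le2bT\gamma^{1/(1+\kappa)}$ and $2C/m\le2T\gamma^{1/(1+\kappa)}$. ∎
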